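# Spurious Skewness in High-Dimensional Modal Regression: An Exact Phase Transition

Claude

*Autonomous unpublished manuscript*

## Abstract

Regression with mode-invariant skew-normal noise is attractive in high dimensions because the fitted function is always a mode and the loss is convex in the coefficients. However, the skewness is learned from residuals that the coefficients can reshape. We ask how much overfitting the method tolerates before it reports skewness that is not there. For $P$ Gaussian features, $N$ samples, and exactly normal noise, we find a sharp threshold $\kappa_*\approx0.1444$. If $P/N$ tends to a limit below $\kappa_*$, the maximum likelihood estimate of the skewness tends to zero. Above $\kappa_*$, the estimate does not exist: the likelihood escapes to a half-normal fit, and the error of the fitted mode jumps to about 1.5 noise standard deviations. We also treat sparse regression with any number of features and any covariance. There, the fit degenerates once the root mean squared training error of the Lasso is 22% below its test error.

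## 1 Introduction

Koyama, Kawashima & Fujisawa (2024) proposed a sparse regression method whose noise follows the mode-invariant skew-normal distribution of Fujisawa & Abe (2015). The family contains the normal distribution and has a non-singular Fisher information there. One may therefore expect that allowing for skewness is harmless when the noise is in fact normal. Their theory supports this when the skewness parameter is confined to a compact set and the number $s$ of relevant features satisfies $s(\log N)^4\log(N\vee P)\ll N$.

In practice, a fitted model often spends a fixed fraction of the sample on its coefficients. A skew likelihood can use this freedom to move the residuals to one side of the regression function. At a given scale, a half-normal density is twice the normal density, so the reward can be as large as $N\log 2$.

In this paper, we determine when this reward exceeds its cost. The problem is non-convex in the skewness, so every shape between the normal and the half-normal is a candidate. We prove three results.

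- **An extremal inequality.** No intermediate shape is ever optimal in the limiting problem (Theorem 1).
- **A criterion for sparse regression.** Under an $\ell_1$ constraint, or any compact convex constraint, the training and test errors of least squares give conditions for consistency and for degeneration. The constants do not depend on the dimension, covariance, or sparsity (Theorem 2).
- **An exact phase transition.** Without a constraint, the estimator ceases to exist at $P/N=\kappa_*$. We also give the limiting errors of the mode and the coefficients beyond that point (Theorem 3).

Section 2 describes the problem and earlier work. Section 3 states the results, Section 4 evaluates the limiting formulas, and Section 5 concludes.

## 2 Setting

### 2.1 Skew Distribution

Let $\phi$ and $\Phi$ be the standard normal density and distribution function. Following Koyama et al. (2024), put
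$$q_\alpha(v):=v+H_\alpha(v),\qquad H_\alpha(v):=\rho_\alpha\frac{\sqrt{1+\alpha^2v^2}-1}{\alpha},\qquad \rho_\alpha:=1-\tfrac12e^{-\alpha^2},$$
with $H_0:=0$, and let $r_\alpha:=q_\alpha^{-1}$. The density $\sigma^{-1}\phi(r_\alpha((y-\mu)/\sigma))$ has mode $\mu$. The function $r_\alpha^2$ is convex (their Theorem 1), and $r_{-\alpha}(u)=-r_\alpha(-u)$.

The limits $\alpha=\pm\infty$ are half-normal. We set $r_\infty(u):=u/2$ for $u\ge0$ and $r_\infty(u):=-\infty$ otherwise, and define $r_{-\infty}$ by reflection.

### 2.2 Problem Description

We observe
$$y_n=\mu^0+\boldsymbol X_n^\top\boldsymbol\beta^0+\sigma^0\varepsilon_n,\qquad n=1,\dots,N,$$
where $\boldsymbol X_n\sim\mathcal N(0,\Sigma)$ and $\varepsilon_n\sim\mathcal N(0,1)$ are all independent, and $\Sigma\in\mathbb R^{P\times P}$ is positive definite. The skew model is thus correctly specified, with $\alpha^0=0$. We fit it with a free intercept:
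$$\min_{\mu\in\mathbb R,\ \boldsymbol\beta\in\mathcal B,\ \sigma>0,\ \alpha\in\mathbb R}\ \ell:=\log\sigma+\frac1{2N}\sum_{n=1}^Nr_\alpha^2\Big(\frac{y_n-\mu-\boldsymbol X_n^\top\boldsymbol\beta}{\sigma}\Big).\tag{1}$$
Here $\mathcal B$ is either $\mathbb R^P$ or a non-random compact convex set. An $\ell_1$ ball gives the constrained form of the estimator of Koyama et al. We use this form because, for $P\ge N$, the penalized objective is unbounded below as $\sigma\downarrow0$.

We say that (1) **degenerates** if it has no minimizer and its infimum is attained at $\alpha=+\infty$ or $\alpha=-\infty$.

### 2.3 Related Work

Infinite skewness estimates are a known finite-sample anomaly of Azzalini's skew-normal distribution (Azzalini & Capitanio, 1999). In fixed dimension their probability vanishes as $N$ grows, and Azzalini & Arellano-Valle (2013) remove them with a penalty of order one. In our setting they occur with probability tending to one, although the true noise is symmetric. In a related model, Parmeter et al. (2025) show that many regressors can make a one-sided error component harder to detect.

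The closest phase transition is that of Candès & Sur (2020) for logistic regression. There, a convex loss fails to be coercive in the coefficients. Here, the loss is coercive in the coefficients for each fixed scale and shape, and the transition comes from competition between shapes.

Proportional asymptotics for a fixed convex loss are well developed (El Karoui et al., 2013; Thrampoulidis et al., 2015). Our Proposition 2 is a variant of known consequences of Gordon's inequality, in particular the Wasserstein bound of Montanari & Zhou (2022) and the localized width bounds of Zhou et al. (2022). The new step is the exact solution of the non-convex problem over shapes.

## 3 Theoretical Results

We first compare the shapes through two summaries of a residual distribution. We then find which summaries the regression can produce, and combine the two results. Proofs are in Appendices A–E.

### 3.1 Basic Properties of Likelihood

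Let $\|\cdot\|$ be the $L^2$ norm. For a square-integrable random variable $U$, define the effective scale
$$s_\alpha(U):=\inf_{\mu\in\mathbb R,\ \sigma>0}\sigma\exp\Big\{\tfrac12\mathbb E\,r_\alpha^2\Big(\frac{U-\mu}\sigma\Big)-\tfrac12\Big\}.$$
For $\boldsymbol e\in\mathbb R^N$, we define $s_\alpha(\boldsymbol e)$ through the empirical distribution. Profiling $(\mu,\sigma)$ out of (1) leaves $\frac12+\log s_\alpha$ of the residual vector.

The function $s_0$ is the standard deviation, and $s_\infty(U)=\frac12\inf\{\|U-\mu\|:\mu\le U\text{ a.s.}\}$. Both are convex and positively homogeneous. Let
$$\gamma_\alpha(z):=\sup_u\{2zu-r_\alpha^2(u)\}=\sup_v\{2zq_\alpha(v)-v^2\}.$$

**Proposition 1.**

1. *We have $s_\alpha\ge s_0/2$. As $\alpha\to\infty$, we have $s_\alpha\le(1+o(1))s_\infty$ uniformly in $U$.*
2. *If $\alpha$ is finite, $\xi\in L^2$, $\mathbb E\xi=0$, and $\mathbb E\gamma_\alpha(\xi)\le1-2\epsilon$, then $s_\alpha(U)\ge e^\epsilon\,\mathbb E[\xi U]$.*

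### 3.2 Extremality of the Normal and Half-Normal Shapes

Fix $Z\sim\mathcal N(0,1)$. For a square-integrable function $U$ of $Z$, let
$$a(U):=\mathbb E[UZ],\qquad U^\perp:=U-\mathbb EU-a(U)Z,\qquad\omega(U):=\|U^\perp\|.$$
Thus $\omega/a$ measures non-normality. We call $(c,b)\in[0,2]^2$ **admissible** for $\alpha$ if
$$s_\alpha(U)\ge c\,a(U)-b\,\omega(U)\quad\text{for all }U.$$
The best half-normal scale at a given non-normality is the convex, non-increasing function
$$F(x):=\inf\{s_\infty(U):a(U)=1,\ \omega(U)\le x\}.$$

Let $U_t:=(Z+t)_+$, and write
$$m(t):=\mathbb EU_t=t\Phi(t)+\phi(t),\qquad M(t):=\mathbb EU_t^2=t\,m(t)+\Phi(t),$$
$$x_t:=\frac{\omega(U_t)}{a(U_t)},\qquad\Lambda_t:=\frac{t\Phi(t)}{\phi(t)}.$$
The equation
$$4\,\Phi(t)\,m(-t)=\phi(t)\tag{2}$$
has a root $t_*\in(1.235,1.236)$, since the difference of its two sides changes sign there. Put $x_*:=x_{t_*}$, $\Lambda_*:=\Lambda_{t_*}$, and
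$$\kappa_*:=\frac1{1+\Lambda_*}=\frac{\phi(t_*)}{\phi(t_*)+t_*\Phi(t_*)}\approx0.1444.$$

**Theorem 1.**

1. *Every $\alpha\in[-\infty,\infty]$ has an admissible pair with $c^2\ge1+b^2/\Lambda_*$ and $c\ge1+(\alpha^2\wedge1)/50$. Consequently, if $a(U)\ge0$,*
$$s_\alpha(U)^2\ge a(U)^2-\Lambda_*\,\omega(U)^2.\tag{3}$$
2. *For every $K<\infty$ and $x\ge x_*$, there is $\epsilon>0$ such that every $|\alpha|\le K$ has an admissible pair with $c-bx\ge F(x)+\epsilon$.*

Equality holds in (3) at both ends of the family, namely at $(\alpha,U)=(0,Z)$ and $(\infty,U_{t_*})$. The second part says that the half-normal beats every finite $\alpha$ once the non-normality reaches $x_*$.

### 3.3 Attainable Residuals

By equivariance, we take $\mu^0=0$ and $\sigma^0=1$ in this subsection and in the proofs. The residual vector is $\boldsymbol e(\boldsymbol w)=\boldsymbol\varepsilon+\mathbf G\boldsymbol w$, where $\mathbf G$ has independent standard normal entries and $\boldsymbol w$ ranges over $\mathcal W:=\Sigma^{1/2}(\boldsymbol\beta^0-\mathcal B)$.

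Let $\mathcal W_R:=\{\boldsymbol w\in\mathcal W:\|\boldsymbol w\|_2\le R\}$. On the interval of radii $R\le\log N$ with $\mathcal W_R\ne\emptyset$, define
$$\tau(R):=\sqrt{1+R^2},\qquad d(R):=N^{-1/2}\,\mathbb E\max_{\boldsymbol w\in\mathcal W_R}\mathbf h^\top\boldsymbol w,\qquad\psi:=\tau-d,$$
where $\mathbf h$ is a standard normal vector. The function $d$ is non-negative, continuous, and concave. Let $R_0$ minimize $\psi$. Fix a grid $\mathcal R$ of at most $N$ points, with mesh at most $N^{-1/4}$, that contains $R_0$ and both ends of the interval.

Write $\langle\boldsymbol u,\boldsymbol v\rangle_N:=\boldsymbol u^\top\boldsymbol v/N$, with norm $\|\cdot\|_N$. Let $U_{\boldsymbol e}$ be the non-decreasing function of $Z$ whose law is the empirical distribution of $\boldsymbol e$.

**Proposition 2.** *Let $\epsilon_N:=N^{-1/5}$. If $N$ exceeds an absolute constant, the following hold with probability at least $1-\exp(-N^{1/3})$.*

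1. *If $\boldsymbol w\in\mathcal W_{\log N}$ and $R$ is the first grid point with $R\ge\|\boldsymbol w\|_2$, then $\|U_{\boldsymbol e(\boldsymbol w)}-\tau(R)Z\|\le d(R)+\epsilon_N$.*
2. *For all $R\in\mathcal R$ and $\boldsymbol\xi\in\mathbb R^N$,*
$$\min_{\boldsymbol w\in\mathcal W_R}\langle\boldsymbol\xi,\boldsymbol e(\boldsymbol w)\rangle_N\le\tau(R)\,a(U_{\boldsymbol\xi})-(d(R)-\epsilon_N)\|\boldsymbol\xi\|_N.$$

### 3.4 Sparse Regression

Let $\tilde{\boldsymbol\beta}$ be a least squares estimator over $\mathcal B$, fitted with an intercept. For an $\ell_1$ ball, this is the Lasso. Let $\tilde s^2$ be its training mean squared error, and let
$$\tilde\tau^2:=(\sigma^0)^2+\|\Sigma^{1/2}(\tilde{\boldsymbol\beta}-\boldsymbol\beta^0)\|_2^2$$
be the variance of its error on a new sample. Define the overfitting ratio and the excess error ratio by
$$\hat\eta:=1-\tilde s/\tilde\tau,\qquad\hat\zeta:=1-(\sigma^0/\tilde\tau)^2.$$

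**Theorem 2.** *For every $\epsilon>0$ there is $N_0$ such that, for $N\ge N_0$ and any $P$, $\Sigma$, $\boldsymbol\beta^0$, and $\mathcal B$, the following hold with probability at least $1-\exp(-N^{1/3})$.*

1. *If $\hat\eta\vee\hat\zeta\le\kappa_*-\epsilon$, then (1) has a minimizer, and every minimizer has $|\hat\alpha|\le\epsilon$.*
2. *If $\hat\eta\ge0.22$ and $\hat\eta\vee\hat\zeta\le1-\epsilon$, then (1) degenerates.*
3. *If $\hat\eta\vee\hat\zeta\le1/3-\epsilon$, then (1) has a local minimizer with $|\alpha|\le\epsilon$.*

*If $\boldsymbol\beta^0\in\mathcal B$, the conditions on $\hat\zeta$ can be dropped.*

**Remark 1.** Under the usual proportional asymptotics for the Lasso, $\hat\eta$ is approximately the number of selected features divided by $N$ (Bayati et al., 2013; Miolane & Montanari, 2021). We do not use this fact, but it gives a practical reading of the theorem. By a union bound, the theorem also covers an $\ell_1$ radius chosen by cross-validation from a fixed grid of polynomial size.

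**Remark 2.** Parts 2 and 3 overlap. In that range, a local algorithm may return a nearly symmetric fit even though no global minimizer exists.

### 3.5 Exact Phase Transition

**Theorem 3.** *Let $\mathcal B=\mathbb R^P$ and $P/N\to\kappa\in[0,1)$.*

1. *If $\kappa<\kappa_*$, the maximum likelihood estimator exists with probability tending to one, and $\hat\alpha\to0$ in probability.*
2. *If $\kappa>\kappa_*$, then (1) degenerates with probability tending to one. Let $t>0$ solve $\Lambda_t=(1-\kappa)/\kappa$, and put*
$$\sigma_\kappa^2:=\frac{(1-\kappa)\,\phi(t)}{4\,\Phi(t)\,m(-t)},\qquad\Delta_\kappa:=\frac{2\,\sigma_\kappa\,m(t)}{\sqrt{M(t)}}.$$
*The optimal half-normal fit satisfies, in probability,*
$$\frac{\hat\sigma}{\sigma^0}\to\sigma_\kappa,\qquad\frac{|\hat\mu-\mu^0|}{\sigma^0}\to\Delta_\kappa,\qquad\frac{\|\Sigma^{1/2}(\hat{\boldsymbol\beta}-\boldsymbol\beta^0)\|_2^2}{(\sigma^0)^2}\to\frac{\Delta_\kappa^2}{t^2}-1.$$

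In particular, the constant $\kappa_*$ in Theorem 2 cannot be increased. The classical remedy for infinite estimates also does not restore consistency.

**Corollary 1.** *In Theorem 3, let $\kappa>\kappa_*$, and fix any penalty $\pi:\mathbb R\to[0,\infty)$. For every $K$, with probability tending to one, no minimizer of $N\ell+\pi(\alpha)$ has $|\alpha|\le K$.*

## 4 Numerical Illustration

Table 1 evaluates the formulas of Theorem 3; it does not report simulations. The last two columns are the limiting squared errors of the coefficients. For least squares this limit is $\kappa/(1-\kappa)$, and the error of the mode tends to zero.

Table 1: Limits above the threshold, with $\sigma^0=1$.

| $t$ | $\kappa$ | Scale $\sigma_\kappa$ | Mode error $\Delta_\kappa$ | Skew fit | Least squares |
|---|---|---|---|---|---|
| $\uparrow t_*$ | $\downarrow0.144$ | 0.92 | 1.51 | 0.50 | 0.17 |
| 1.0 | 0.223 | 0.82 | 1.28 | 0.63 | 0.29 |
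| 0.8 | 0.315 | 0.72 | 1.08 | 0.82 | 0.46 |
| 0.5 | 0.505 | 0.56 | 0.77 | 1.39 | 1.02 |

At about seven samples per feature, the fitted mode moves by one and a half noise standard deviations, and the squared error of the coefficients nearly triples.

## 5 Conclusion

The mode-invariant skew-normal likelihood recognizes normal noise even when the number of features is proportional to the sample size, but only up to the ratio $\kappa_*$. Beyond it, the global optimum jumps to the most skewed member of the family. Sparse fits fail in the same way when they overfit.

Our results assume Gaussian features, normal noise, and a free intercept. For general constraints, they leave the range $\kappa_*\le\hat\eta<0.22$ undecided. A natural next problem is to find how the threshold depends on a non-zero true skewness.

## A Half-Normal Identities and Upper Bounds on $\gamma_\alpha$

### A.1 Half-Normal Identities

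Write $m,\bar m,M,\Phi,\phi$ for $m(t),m(-t),M(t),\Phi(t),\phi(t)$. Then $\bar m=m-t$, $a(U_t)=\Phi$, and $\omega(U_t)^2=M-m^2-\Phi^2$. Taking $U=U_t/\Phi$ gives
$$F(x_t)\le F_t:=\frac{\sqrt M}{2\Phi}.$$
For $t\ge0$ and $C>0$, define the centered variable
$$\xi_{t,C}:=C\Big\{\frac{(Z+t)_+}{m}-\frac{(Z+t)_-}{\bar m}\Big\}=\frac{C}{m\bar m}\big(\phi Z-tU_t^\perp\big).\tag{4}$$
Let $\xi_t$ be the case $C=C_t:=m/(2\sqrt M)$, for which $\mathbb E(\xi_t)_+^2=1/4$. Put $c_t:=a(\xi_t)$ and $b_t:=\omega(\xi_t)$. From (4) and $\mathbb E[\xi_tU_t]=\sqrt M/2$, we obtain
$$b_t=\Lambda_tx_tc_t,\qquad c_t-b_tx_t=F_t,\qquad c_tF_t=\frac{\phi}{4\Phi\bar m}.\tag{5}$$
By (2), the last quantity equals one at $t_*$. Hence
$$c_{t_*}^2=1+b_{t_*}^2/\Lambda_*,\qquad F_{t_*}^2=1-\Lambda_*x_*^2.\tag{6}$$
Direct evaluation gives $F_0=1/\sqrt2$ and
$$\begin{gathered}5.917<\Lambda_*<5.931,\quad0.1442<\kappa_*<0.1446,\quad0.192<x_*<0.193,\quad F_{t_*}<0.884,\\ x_{0.8}<0.302,\quad F_{0.8}<0.784,\quad x_{0.1}<0.557,\quad F_{0.1}<0.709.\end{gathered}\tag{7}$$

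### A.2 Upper Bounds on $\gamma_\alpha$

Let $0<\alpha<\infty$, $\rho:=\rho_\alpha$, and $\delta:=1/\alpha$. For a centered variable $\xi$, write $B:=\mathbb E\xi_-^2$, $C:=\mathbb E\xi_+=\mathbb E\xi_-$, and $p:=\mathbb P(\xi>0)$.

**Proposition 3.** *Let $\theta\in[0,\rho]$, and let $\nu$ be a random variable with values in $(0,1)$ on $\{\xi>0\}$. Then*
$$\mathbb E\gamma_\alpha(\xi)\le\mathbb E\Big[\Big(\frac{\xi^2}{1-\nu}+\frac{\rho^2\xi^2}\nu+\nu\delta^2\Big)\mathbb 1\{\xi>0\}\Big]+(1-\theta)^2B-2C\delta\sqrt{\rho^2-\theta^2}.\tag{8}$$
*In particular, if $\alpha\ge2$ and $\mathbb E\xi_+^2\le1/4$, then*
$$\mathbb E\gamma_\alpha(\xi)\le1+\delta^2\Big(\frac p2+\frac B{16}\Big)-2C\delta\sqrt{\delta/2-0.1365\,\delta^2}.\tag{9}$$

*Proof.* Since $\mathbb E\xi=0$, we may add the constant $\rho\delta$ to $q_\alpha$ and work with $v+\rho\sqrt{v^2+\delta^2}$. For $z>0$, use
$$2z\rho\sqrt{v^2+\delta^2}\le\rho^2z^2/\nu+\nu(v^2+\delta^2).$$
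For $z\le0$, use the Cauchy–Schwarz bound $\rho\sqrt{v^2+\delta^2}\ge-\theta v+\delta\sqrt{\rho^2-\theta^2}$. Maximizing the resulting quadratics over $v$ gives (8).

For (9), take $\nu=1/2$ and $\theta=1-\delta/4$, and note that $1\ge\rho^2\ge1-e^{-\alpha^2}\ge1-0.074\delta^2$. ∎

## B Proof of Propositions 1 and 2

### B.1 Proof of Proposition 1

Since $0<q_\alpha'<2$, we have $|r_\alpha(u)|\ge|u|/2$, which gives the lower bound. For $u\ge0$ and $\alpha>0$, we have $0\le r_\alpha(u)\le u/(1+\rho_\alpha)+1/\alpha$. Taking $\mu=\operatorname{ess\,inf}U$ and $\sigma=s_\infty(U)$ gives the upper bound.

For part 2, the definition of $\gamma_\alpha$ gives $\mathbb Er_\alpha^2((U-\mu)/\sigma)\ge2\mathbb E[\xi U]/\sigma-1+2\epsilon$. It remains to use $\sigma e^{z/\sigma-1}\ge z$. ∎

### B.2 Proof of Proposition 2

We use Gordon's inequality in the following form (Gordon, 1988; Thrampoulidis et al., 2015). Let $i$ and $j$ range over compact sets, and let the vectors $\boldsymbol u_i,\boldsymbol v_j$ and the scalar $f(i,j)$ depend on them continuously. If $\mathbf A,\mathbf g,\mathbf h$ have independent standard normal entries, then
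$$\mathbb P\Big(\min_i\max_j\{\boldsymbol v_j^\top\mathbf A\boldsymbol u_i+f\}\le0\Big)\le2\,\mathbb P\Big(\min_i\max_j\{\|\boldsymbol u_i\|_2\,\mathbf g^\top\boldsymbol v_j+\|\boldsymbol v_j\|_2\,\mathbf h^\top\boldsymbol u_i+f\}\le0\Big).$$
We call the min–max on the right the auxiliary value. We also use the rearrangement inequalities $\|U_{\boldsymbol e}-U_{\boldsymbol e'}\|\le\|\boldsymbol e-\boldsymbol e'\|_N$ and $\langle\boldsymbol e,\boldsymbol e'\rangle_N\le\mathbb E[U_{\boldsymbol e}U_{\boldsymbol e'}]$.

Fix $R\in\mathcal R$, and write $\tau=\tau(R)$, $d=d(R)$, and $\bar{\boldsymbol w}=(1,\boldsymbol w)$. Let $\mathbf g\in\mathbb R^N$ and $\mathbf h\in\mathbb R^{P+1}$ be standard normal. We have $\mathbb E\|U_{\mathbf g}-Z\|^2=O(\log\log N/N)$ (Bobkov & Ledoux, 2019). By Gaussian concentration, outside an event of probability $O(e^{-\sqrt N/8})$,
$$\|U_{\pm\mathbf g}-Z\|\le N^{-1/4},\qquad\Big|N^{-1/2}\max_{\mathcal W_R}(\pm\mathbf h^\top\bar{\boldsymbol w})-d\Big|\le\tau N^{-1/4}.\tag{10}$$

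*Part 1.* Minimize $\max_{\|\boldsymbol v\|_2=1}\boldsymbol v^\top(\boldsymbol e(\boldsymbol w)-\boldsymbol u)$ over $\boldsymbol w\in\mathcal W_R$ with $\|\boldsymbol w\|_2\ge R-N^{-1/4}$, and over $\boldsymbol u$ with $\|U_{\boldsymbol u}-\tau Z\|\ge d+\epsilon_N$. For compactness, restrict $\boldsymbol u$ to a ball whose radius then tends to infinity. A violation of part 1 makes this minimum zero. Under (10), the auxiliary value divided by $\sqrt N$ is
$$\min_{\boldsymbol w,\boldsymbol u}\Big\{\big\|\,\|\bar{\boldsymbol w}\|_2\,\mathbf g-\boldsymbol u\big\|_N+N^{-1/2}\mathbf h^\top\bar{\boldsymbol w}\Big\}\ge\epsilon_N-O(N^{-1/4}\log N)>0.$$

*Part 2.* Consider
$$\min_{\|\boldsymbol\xi\|_N=1}\max_{\boldsymbol w\in\mathcal W_R}\{-\langle\boldsymbol\xi,\boldsymbol e(\boldsymbol w)\rangle_N+\tau a(U_{\boldsymbol\xi})-d+\epsilon_N\}.$$
In the auxiliary value, the first term becomes $\|\bar{\boldsymbol w}\|_2\langle\mathbf g,\boldsymbol\xi\rangle_N+N^{-1/2}\mathbf h^\top\bar{\boldsymbol w}$. Choose $\boldsymbol w$ to maximize $\mathbf h^\top\bar{\boldsymbol w}$. Under (10), we have $\langle-\mathbf g,\boldsymbol\xi\rangle_N\le a(U_{\boldsymbol\xi})+N^{-1/4}$, and $a(U_{\boldsymbol\xi})\ge0$. The auxiliary value is therefore at least $\epsilon_N-2\tau N^{-1/4}>0$.

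A union bound over $\mathcal R$ finishes the proof. ∎

## C Proof of Theorem 1

The reflection $U(Z)\mapsto-U(-Z)$ preserves $a$ and $\omega$, so we may take $\alpha\ge0$. By Proposition 1, a centered $\xi$ with $\mathbb E\gamma_\alpha(\xi)\le1-2\epsilon$ yields the admissible pair $e^\epsilon(a(\xi),\omega(\xi))$. All pairs constructed below lie in $[0,2]^2$. Inequality (3) follows from the first claim of part 1, because
$$ca\le s_\alpha+b\omega\le\sqrt{1+b^2/\Lambda_*}\,\sqrt{s_\alpha^2+\Lambda_*\omega^2}.$$

We begin with a pair valid for every finite $\alpha$. Since $H_\alpha$ is even and $\rho$-Lipschitz, $q_\alpha(v)-q_\alpha(-v')\le v+v'+\rho|v-v'|$. Hence $\gamma_\alpha(z)+\gamma_\alpha(-z)\le2(1+\rho^2)z^2$, and $\xi=Z/\sqrt{1+\rho^2}$ gives the admissible pair
$$\big((1+\rho^2)^{-1/2},\,0\big).\tag{11}$$

By (7) and convexity, $F$ is bounded on $[x_*,\infty)$ by the piecewise linear function $\bar F$ through
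$$(0.193,\,0.884),\qquad(0.302,\,0.784),\qquad(0.557,\,0.709),$$
extended as a constant on both sides.

### C.1 The Case $0\le\alpha\le0.9$

For $\alpha=0$, the pair $(1,0)$ proves both parts. Otherwise, let $h:=H_\alpha'$, which is odd, and let $W(v):=\int_v^\infty h\phi$, which is even and non-negative. The density $(1+h)\phi$ has distribution function $\Phi-W$. Thus $V:=T^{-1}(Z)$ has this density, where $T:=\Phi^{-1}\circ(\Phi-W)$.

We take the location score $\xi:=V/q_\alpha'(V)$. Convexity of $r_\alpha^2$ gives $\gamma_\alpha(\xi)=2\xi q_\alpha(V)-V^2$. By parity,
$$\mathbb E\xi=0,\qquad\mathbb E\gamma_\alpha(\xi)=1,\qquad I:=\mathbb E\xi^2=\mathbb E\frac{Z^2}{1-h(Z)^2}.$$
We obtain an admissible pair with $c=\mathbb E[\xi Z]=\mathbb E[ZT(Z)]$ and $b^2=I-c^2$.

*Lower bound on $c$.* The Taylor series of $\Phi^{-1}$ at $1/2$ has non-negative coefficients and converges on $(0,1)$ (Carlitz, 1963). For $v>0$, keeping the terms of order zero and two in $W$ gives
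$$T(v)-T(-v)=\Phi^{-1}(\Phi(v)-W(v))+\Phi^{-1}(\Phi(v)+W(v))\ge2v+v\,\frac{W(v)^2}{\phi(v)^2}.$$
Let $J:=\mathbb E[Z^3h(Z)]$. Integration by parts gives $\int_{\mathbb R}v^2W(v)\,dv=J/3$. By Cauchy–Schwarz,
$$c\ge1+\tfrac12\,\mathbb E\Big[Z^2\frac{W(Z)^2}{\phi(Z)^2}\Big]\ge1+\frac{J^2}{18}.$$
Jensen's inequality under the weight $Z^4/3$ gives $J\ge3\rho\alpha/\sqrt{1+5\alpha^2}$. In particular, $c\ge1+\alpha^2/50$.

*Upper bound on $I$.* We have
$$I-1=\rho\alpha\,\mathbb E\Big[Z^3h(Z)\,\frac{\sqrt{1+\alpha^2Z^2}}{1+(1-\rho^2)\alpha^2Z^2}\Big].$$
Since $\rho^2<0.605$, the AM–GM inequality bounds the fraction by $(4\cdot0.605\cdot0.395)^{-1/2}<1.023$. Therefore
$$\frac{c^2-1}{I-1}\ge\frac1{3\cdot1.023\sqrt{1+5\alpha^2}}>0.1449>\kappa_*.\tag{12}$$
This gives $c^2\ge1+b^2/\Lambda_*$ and proves part 1. For later use, the factor $1.023$ can be omitted when $\rho^2\le1/2$.

*Part 2.* From $J\le\rho\,\mathbb E|Z|^3<1.596\rho$, we get $I-1<0.89$ and $b^2\le(1-\kappa_*)(I-1)<0.88^2$. For $x\ge x_*$, the function $\sqrt{1+b^2/\Lambda_*}-bx$ decreases in $b\in[0,0.88]$. Hence $c-bx\ge1.063-0.88x$, which exceeds $\bar F$ on $[x_*,0.302]$. For larger $x$, the pair (11) gives $0.789>\bar F(x)$.

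### C.2 The Case $0.9\le\alpha\le2$

We apply (8) three times, with the following choices.

| Bound | Range of $\alpha$ | Rectangle containing $(\rho,\delta)$ | $\xi$ | $\nu$ | $\theta$ |
|---|---|---|---|---|---|
| $Q_1$ | $[0.9,4/3]$ | $[0.777,0.916]\times[0.75,1.112]$ | $\xi_{1,\,0.399}$ | $0.35\min(Z+1,1)$ | $0.8\rho$ |
| $Q_2$ | $[4/3,2]$ | $[0.915,1]\times[0.5,0.75]$ | $\xi_{1,\,0.399}$ | $1/2$ | $0.8\rho$ |
| $Q_3$ | $[0.9,2]$ | $[0.777,1]\times[0.5,1.112]$ | $\xi_{0.5,\,0.356}$ | $1/2$ | $0.6\rho$ |

The variable $\xi_{t,C}$ has $\mathbb E\xi_+^2=C^2M/m^2$, $B=C^2M(-t)/\bar m^2$, and $p=\Phi(t)$. In the first row, we also use $\nu\le0.35$ and
$$\mathbb E\min(U_1,1)=m(1)-m(0),\qquad\mathbb E[U_1\max(U_1,1)]=m(1)+\tfrac12+\phi(0).$$
Rounding each coefficient in the safe direction, we get $\mathbb E\gamma_\alpha(\xi)\le Q_i$, where
$$\begin{aligned}Q_1&=0.402+0.769\rho^2+0.240\delta^2+1.728(1-0.8\rho)^2-0.478\rho\delta,\\ Q_2&=0.523(1+\rho^2)+0.421\delta^2+1.728(1-0.8\rho)^2-0.478\rho\delta,\\ Q_3&=0.542(1+\rho^2)+0.346\delta^2+0.680(1-0.6\rho)^2-0.569\rho\delta.\end{aligned}$$
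Each $Q_i$ is convex in each variable, so its maximum over the rectangle is at a corner. In lexicographic order, the corner values are
$$\begin{aligned}Q_1&:\ 0.9701,\ 0.9975,\ 0.9772,\ 0.9805,\\ Q_2&:\ 0.9715,\ 0.9938,\ 0.9814,\ 0.9934,\\ Q_3&:\ 0.9284,\ 0.9992,\ 0.9948,\ 0.9879.\end{aligned}$$
All are below one. By (4), the pairs $(1.0696,\,0.9192)$ and $(0.908,\,0.354)$ are admissible throughout this range.

The first pair has $c^2-b^2/\Lambda_*>1.001$, which proves part 1. For part 2, we compare with $\bar F$ on three intervals.

- On $[x_*,0.302]$, use the first pair. Its line exceeds $0.892$ at $x=0.193$ and $0.791$ at $x=0.302$.
- On $[0.302,0.557]$, use the second pair. Its line exceeds $0.801$ and $0.710$ at the two ends.
- For $x\ge0.557$, use (11), since $(1+\rho_2^2)^{-1/2}>0.710$.

### C.3 The Case $2\le\alpha\le\infty$

We use $\xi_t$ for every $t\in[0,t_*]$. Since $m'=\Phi$, $M'=2m$, and $m^2\le\Phi M$, the quantity $C_t$ increases on $\mathbb R$. Hence $B=C_t^2/(4C_{-t}^2)$ also increases in $t$, as does $p=\Phi(t)$. Evaluating at $t=0$, $0.8$, and $1.236$ gives
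$$\begin{aligned}&C\ge0.282,\quad p\le0.789,\quad B\le1.12&&(0\le t\le0.8),\\ &C\ge0.372,\quad p\le0.892,\quad B\le2.72&&(0.8\le t\le t_*).\end{aligned}$$
As $\delta\le1/2$, inequality (9) gives
$$\mathbb E\gamma_\alpha(\xi_t)\le1-\delta^2(1.858C-p/2-B/16)\le1-\delta^2/20.$$
Thus $e^{\delta^2/40}(c_t,b_t)$ is admissible for finite $\alpha\ge2$. So is $(c_t,b_t)$, and Proposition 1(1) extends the latter to $\alpha=\infty$.

Part 1 follows from (6) and $c_{t_*}=1/F_{t_*}>1.13$. For part 2, if $x=x_t$ with $t\in[0,t_*]$, then (5) gives $c-bx=e^{\delta^2/40}F_t$, while $F(x)\le F_t$. Otherwise $x>x_0$ by continuity, so $F(x)\le1/\sqrt2$ and (11) applies. Both margins are uniform over $\alpha\le K$. ∎

## D Proof of Theorem 2

If $\mathcal W_{\log N}$ is empty, then $\hat\zeta>1-\epsilon$ for large $N$ and there is nothing to prove. Otherwise, we work on the event of Proposition 2. By contradiction, it suffices to prove each conclusion eventually along any sequence of problems and data sets in this event with $N\to\infty$. We pass to subsequences freely.

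### D.1 Localization

Let $\hat s_\alpha:=\inf_{\boldsymbol w\in\mathcal W}s_\alpha(\boldsymbol e(\boldsymbol w))$, so that $\hat s_0=\tilde s$. Define the half-disc
$$D(\tau,d):=\{(a,\omega):\omega\ge0,\ (a-\tau)^2+\omega^2\le d^2\}.$$
For $0<d<\tau$, let
$$S(\tau,d):=\inf\{s_\infty(U):\|U-\mathbb EU-\tau Z\|\le d\}=\inf_{(a,\omega)\in D(\tau,d)}aF(\omega/a).$$
This function is homogeneous, convex, and finite (take $U=\tau U_t$ with $t$ large). It is therefore continuous.

On $\mathbb R^N$, the functions $s_0$ and $s_\infty$ are the maxima of $\langle\boldsymbol\xi,\cdot\rangle_N$ over the centered vectors with $\|\boldsymbol\xi\|_N\le1$ and $\|\boldsymbol\xi_+\|_N\le1/2$, respectively. Both sets are compact and convex. The minimax theorem and Proposition 2(2) give, for $R\in\mathcal R$,
$$\tilde s\le(\psi(R)+\epsilon_N)_+,\qquad\hat s_\infty\le S(\tau(R),d(R)-\epsilon_N),\tag{13}$$
the latter whenever its right side is defined. For the second bound, note that every $U$ feasible for that right side satisfies
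$$\tau(R)a(U_{\boldsymbol\xi})-(d(R)-\epsilon_N)\|\boldsymbol\xi\|_N\le\mathbb E[U_{\boldsymbol\xi}U]\le s_\infty(U).$$
In the other direction, Proposition 2(1) gives
$$s_0(\boldsymbol e(\boldsymbol w))\ge\psi(R)-\epsilon_N\tag{14}$$
at the grid point $R$ associated with $\boldsymbol w$.

Since $d$ is concave and $R_0$ minimizes $\tau-d$,
$$d(R)\le d(R_0)+\tau'(R_0)(R-R_0).\tag{15}$$
Equivalently,
$$\psi(R)-\psi(R_0)\ge\tau(R)\{1-\cos(\arctan R-\arctan R_0)\}.\tag{16}$$

By (13), $\hat\eta\ge-o(1)$. We may thus assume $\hat\eta\to\eta\in[0,1)$ and $\hat\zeta\to\zeta<1$. Put $\tau_0:=(1-\zeta)^{-1/2}$ and $s_{\rm LS}:=(1-\eta)\tau_0>0$. Applying (13), (14), and (16) at the least squares solution shows that
$$\tilde s\to s_{\rm LS},\qquad\tau(R_0)\to\tau_0,\qquad d(R_0)\to\eta\tau_0.$$
If $\boldsymbol\beta^0\in\mathcal B$, then (13) at $R=0$ gives $\tilde s\le1+\epsilon_N$, so $\eta<1$ already implies $\zeta<1$. In that case, (15) at $R=0$ gives $\zeta\le\eta$. This justifies the last sentence of the theorem.

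By (14) and (16), there is a large constant $\bar R>R_0$ such that $s_0(\boldsymbol e(\boldsymbol w))\ge3\tilde s$ for $\boldsymbol w\in\mathcal W$ with $\|\boldsymbol w\|_2=\bar R$. Convexity along segments from the least squares solution extends this to $\|\boldsymbol w\|_2\ge\bar R$. At all such points $s_\alpha\ge1.5\tilde s$ for every $\alpha$, so we may restrict attention to $\mathcal W_{\bar R}$.

For any sequence $\boldsymbol w_N\in\mathcal W_{\bar R}$, we may assume that the associated grid values converge to $(\tau,d)$, and that the two summaries of $U_{\boldsymbol e(\boldsymbol w_N)}$ converge to $(a,\omega)$. Proposition 2(1) then gives
$$(a,\omega)\in D(\tau,d),\qquad\tau-d\ge s_{\rm LS}.\tag{17}$$

### D.2 Consistency: Parts 1 and 3

Let $\eta\vee\zeta<k\le1/2$ and $\Lambda:=(1-k)/k$. We claim that every limit in (17) satisfies
$$a^2-\Lambda\omega^2\ge s_{\rm LS}^2.\tag{18}$$
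Let $u:=\lim R_0(R-R_0)/\tau_0^2$, and divide $a,\omega,\tau,d$ by $\tau_0$. From (15), (17), and $\zeta<k$,
$$d\le\eta+u,\qquad\tau^2\ge1+2u+u^2/k,\qquad\tau-d\ge1-\eta.$$
On the half-disc,
$$a^2-\Lambda\omega^2\ge\chi(a):=a^2+\Lambda(a-\tau)^2-\Lambda d^2,$$
and the convex function $\chi$ is minimized at $(1-k)\tau$.

If $d\le k\tau$, then $\chi(a)\ge\chi(\tau-d)=(\tau-d)^2\ge(1-\eta)^2$.

If $d>k\tau$, then $\tau>(1-\eta)/(1-k)>1$, so $u>k-\eta$. Hence
$$\frac{\chi(a)}{1-k}\ge\tau^2-\frac{d^2}k\ge1-\frac{\eta^2}k+\frac{2u(k-\eta)}k\ge1-\frac{\eta^2}k+\frac{(k-\eta)^2}{k(1-k)}=\frac{(1-\eta)^2}{1-k}.$$
This proves (18).

For part 1, choose $k<\kappa_*$, so that $\Lambda>\Lambda_*$. Take any sequence with $s_{\alpha_N}(\boldsymbol e(\boldsymbol w_N))\le\tilde s$. By (3) and (18),
$$a^2-\Lambda_*\omega^2\le s_{\rm LS}^2\le a^2-\Lambda\omega^2.$$
Thus $\omega=0$ and $a=s_{\rm LS}$. The admissible pairs in Theorem 1(1) must then have $c\to1$, which forces $\alpha_N\to0$.

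Writing $\bar e$ for the mean of $\boldsymbol e(\boldsymbol w)$, we also have $\ell\ge\log\sigma+\{\tilde s^2+(\bar e-\mu)^2\}/(8\sigma^2)$. The parameters whose loss is at most that of least squares therefore form a non-empty compact set, on which $\alpha\to0$ uniformly. This proves part 1.

For part 3, choose $\eta\vee\zeta<k<k'<1/3$. By (12) without the factor $1.023$, Theorem 1(1) holds on a sufficiently small interval $|\alpha|\le K$ with $\Lambda_*$ replaced by $(1-k')/k'$. The same argument shows that the minimum over this interval is attained with $\alpha\to0$. It is eventually interior, and hence a local minimum of (1).

### D.3 Degeneration: Part 2

**Bounded skewness.** We first show that, for every fixed $K$,
$$\liminf\Big(\inf_{|\alpha|\le K}\hat s_\alpha-\hat s_\infty\Big)>0.\tag{19}$$
Take near-minimizers over $|\alpha|\le K$, with limiting value $s$ and limits as in (17).

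If $d/\tau\ge\eta$, then (13) gives $\limsup\hat s_\infty\le S(\tau,d)$. Otherwise, replace $D(\tau,d)$ by the dilate of $D(\tau_0,\eta\tau_0)$ with factor $(\tau-d)/s_{\rm LS}\ge1$. This half-disc has the same left endpoint and a larger radius, so it contains $D(\tau,d)$. It satisfies the same bound, by (13) at $R_0$ and homogeneity. We may thus assume $d/\tau\ge0.22$, and it remains to prove $s>S(\tau,d)$.

If $\omega/a\ge x_*$, Theorem 1(2) gives $s>aF(\omega/a)\ge S(\tau,d)$.

Suppose that $\omega/a<x_*$. Move from $(a,\omega)$ vertically to the boundary circle, and then along the circle to the point with first coordinate $(1-\kappa_*)\tau$. The function $a^2-\Lambda_*\omega^2$ strictly decreases along this path, by the formula for $\chi$. At the endpoint,
$$\frac\omega a=\frac{\sqrt{(d/\tau)^2-\kappa_*^2}}{1-\kappa_*}>x_*,$$
because (7) gives $\kappa_*^2+(1-\kappa_*)^2x_*^2<0.0482<0.22^2$. The path therefore passes through a point $(a',x_*a')$. By (3) and (6),
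$$s^2\ge a^2-\Lambda_*\omega^2>a'^2F_{t_*}^2\ge S(\tau,d)^2.$$
This proves (19).

**Large skewness.** This step needs only $\eta>0$. Let $s^+$ be the minimum of $s_\infty(\boldsymbol e(\boldsymbol w))$ over $\mathcal W_{\bar R}$. The minimax theorem gives a centered $\boldsymbol\xi$ with $\|\boldsymbol\xi_+\|_N\le1/2$ and $\langle\boldsymbol\xi,\boldsymbol e(\boldsymbol w)\rangle_N\ge s^+$ on $\mathcal W_{\bar R}$. Let $C\le1/2$ be the mean of $\boldsymbol\xi_+$. For any $L>0$, Proposition 2(2) gives
$$\frac{\tilde s}2\le s^+\le\tau(R_0)\big\{2LC+\|Z\,\mathbb 1\{|Z|>L\}\|\,\|\boldsymbol\xi\|_N\big\}-(d(R_0)-\epsilon_N)\|\boldsymbol\xi\|_N.$$
Fix $L$ with $\|Z\,\mathbb 1\{|Z|>L\}\|<\eta/2$. The display then shows that $\|\boldsymbol\xi\|_N$ is bounded and that $C$ is bounded away from zero.

Apply (9) under the empirical distribution. Its negative term has order $\delta^{3/2}$, while the positive correction is $O(\delta^2)$. Hence there is a fixed $K$ such that $\mathbb E\gamma_\alpha(\boldsymbol\xi)<1$ for every finite $\alpha\ge K$. Proposition 1(2) gives $s_\alpha(\boldsymbol e(\boldsymbol w))>s^+$ on $\mathcal W_{\bar R}$.

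The event of Proposition 2 is invariant under $\boldsymbol e\mapsto-\boldsymbol e$, so the same argument compares $\alpha\le-K$ with $\alpha=-\infty$. Together with (19), this shows that every finite parameter is strictly worse than the best half-normal fit. By Proposition 1(1), the loss of that fit is the infimum of (1). ∎

## E Proof of Theorem 3 and Corollary 1

For ordinary least squares, $\tilde s^2\to1-\kappa$ and $\tilde\tau^2\to1/(1-\kappa)$ in probability. Thus $\hat\eta,\hat\zeta\to\kappa$, and part 1 follows from Theorem 2.

Let $\kappa>\kappa_*$ and $\Lambda:=(1-\kappa)/\kappa<\Lambda_*$. We argue along sequences as in Appendix D. Here $d(R)\to\sqrt\kappa R$. The identity
$$(a-\tau)^2+\omega^2-\kappa(\tau^2-1)=(1-\kappa)\Big(\tau-\frac a{1-\kappa}\Big)^2-\frac{a^2-\Lambda\omega^2-(1-\kappa)}\Lambda\tag{20}$$
shows that the union of the limiting half-discs is
$$\mathcal H:=\{(a,\omega):a>0,\ \omega\ge0,\ a^2-\Lambda\omega^2\ge1-\kappa\}.$$
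By (13),
$$\limsup\hat s_\infty\le aF(\omega/a)\quad\text{for all }(a,\omega)\in\mathcal H\text{ with }\omega>0.\tag{21}$$

**Degeneration.** Consider near-minimizers over $|\alpha|\le K$, with limits $s$ and $(a,\omega)\in\mathcal H$, and let $x:=\omega/a$. If $x\ge x_*$, then Theorem 1(2) and (21) give $s>\limsup\hat s_\infty$. If $x<x_*$, then (3), (6), and (21) give
$$s^2\ge(1-\kappa)\frac{1-\Lambda_*x^2}{1-\Lambda x^2}>(1-\kappa)\frac{1-\Lambda_*x_*^2}{1-\Lambda x_*^2}\ge\limsup\hat s_\infty^2.$$
Hence (19) holds. The large-skewness step of Appendix D.3 applies unchanged, so (1) degenerates.

**Limits.** By symmetry, it suffices to study the fit with $\alpha=+\infty$. Let $s$ and $(a,\omega)\in\mathcal H$ be its limits. The map $t\mapsto\Lambda_t$ increases from zero, so $\Lambda_t=\Lambda$ has a unique positive solution, and $t<t_*$.

By Appendix C.3 and (5), $s\ge c_t(a-\Lambda x_t\omega)$ and $1-\Lambda x_t^2=F_t/c_t>0$. Since also $\Lambda\omega^2<a^2$, we have $a-\Lambda x_t\omega>0$. Moreover,
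$$(a-\Lambda x_t\omega)^2=(1-\Lambda x_t^2)(a^2-\Lambda\omega^2)+\Lambda(\omega-x_ta)^2.$$
Therefore $s^2\ge(1-\kappa)c_tF_t=\sigma_\kappa^2$. Equality is possible only at the boundary point of $\mathcal H$ given by $a=\sigma_\kappa/F_t$ and $\omega=x_ta$. Applying (21) at this point gives $s\le\sigma_\kappa$. Hence $\hat\sigma=\hat s_\infty\to\sigma_\kappa$, and $(a,\omega)$ is this point.

By (20), the only limiting half-disc containing it has $\tau=a/(1-\kappa)=\Delta_\kappa/t$. This gives the limit of $\|\hat{\boldsymbol w}\|_2^2$.

The fitted mode $\hat\mu$ is the smallest entry of $\boldsymbol e(\hat{\boldsymbol w})$. With $\bar e$ the mean of this vector,
$$(\bar e-\hat\mu)^2=4\hat s_\infty^2-s_0(\boldsymbol e(\hat{\boldsymbol w}))^2\to4\sigma_\kappa^2-a^2(1+x_t^2)=\Delta_\kappa^2.$$
The minimizer $\hat{\boldsymbol w}$ is unique, because the fit solves a strictly convex quadratic program. It depends only on the centered data, which are independent of the sample means. Given $\hat{\boldsymbol w}$, the variable $\bar e$ is therefore $\mathcal N(0,(1+\|\hat{\boldsymbol w}\|_2^2)/N)$, and it tends to zero. This proves Theorem 3.

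**Corollary 1.** By (19) and Proposition 1(1), there are a finite $K'$ and $\epsilon>0$ such that, with probability tending to one,
$$\log\hat s_{K'}\le\inf_{|\alpha|\le K}\log\hat s_\alpha-\epsilon.$$
Since $\pi\ge0$ and $\pi(K')/N\to0$, no parameter with $|\alpha|\le K$ minimizes $N\ell+\pi(\alpha)$. ∎
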